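# How Many LLM Calls Does Efficient Inference Need? A Trichotomy for Generative Augmentation of Incomplete Human Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market research studies often collect complete records from a small fraction $\rho$ of respondents and give shorter forms to the rest. A large language model (LLM) can simulate the missing answers. We determine how many calls to such a generator are needed to come within a factor $1+\varepsilon$ of the semiparametric efficiency bound. The answer depends on the largest number of pairwise non-nested forms. If this number is one, $O(1/\varepsilon)$ calls per respondent suffice. If it is two, the worst-case cost is $\Theta(1/(\rho\varepsilon))$. If it is three or more, the cost is $\exp\{\Theta(\rho^{-1/2}\log(1/\varepsilon))\}$. The upper bounds come from estimators that are exactly unbiased for every generator. One of them approaches the efficiency bound under any known missing-at-random design with complete cases. The lower bounds cover all estimators and all adaptive prompting strategies, even with a nearly perfect generator. With three forms, efficiency theory can promise a variance reduction by a factor of almost $1/\rho$, while no procedure with polynomially many calls improves on the human-only estimator by more than five percent.

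**Keywords:** Large Language Model, Data Augmentation, Split Questionnaire, Semiparametric Efficiency, Query Complexity

## 1. Introduction

Human answers are the expensive input to market research, and studies save money by not collecting every answer from everyone. Lu et al. (2026) study the simplest version of this practice, in which each unit receives either a full human label or none. Their Generative Augmented Inference (GAI) treats LLM outputs as features in an augmented inverse probability weighted score. Under random labeling and with a consistent outcome model, GAI is optimal within a family of debiased estimators.

Many studies have more structure. A split questionnaire gives different blocks of questions to different people (Graham et al. 2006, Adigüzel and Wedel 2008). Data fusion combines separate sources on purchases, media exposure and attitudes (Kamakura and Wedel 1997). When a small sample with complete records is also available, the best achievable variance has been known since Robins et al. (1994). It involves the inverse of an operator that generally has no closed form unless the forms are nested. Current AI-assisted methods approximate this inverse and are efficient only in special cases (Xu et al. 2026).

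A digital twin (Toubia et al. 2025) appears to supply what is missing, because it can simulate the rest of a record from any part of it. This raises our question: *Given a good simulator of respondents, can we extract all the information in the human data, remain valid if the simulator is wrong, and use a reasonable number of calls?*

The answer is governed by the **width** of the family of forms, the largest number of them that are pairwise non-nested. For a fixed family and small $\varepsilon$, the worst-case costs are as follows.

| Width | Example | Calls per respondent for efficiency within $1+\varepsilon$ |
|---|---|---|
| 1 | GAI; nested forms | $O(1/\varepsilon)$ |
| 2 | Fusion of two sources | $\Theta(1/(\rho\varepsilon))$ |
| 3 or more | Three-form split questionnaire | $\exp\{\Theta(\rho^{-1/2}\log(1/\varepsilon))\}$ |

### 1.1 Contribution

1. **Methodology.** We construct pseudo-labels by repeatedly masking and regenerating a record. They are unbiased for every generator and require no regression fit. With a correct generator, their variance approaches the efficiency bound at a rate that does not depend on the distribution or dimension of the data.

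2. **Matching Lower Bounds.** With three non-nested forms and $q$ calls per respondent, the best worst-case ratio of risk to the efficiency bound is $\coth^2(\Theta(\sqrt\rho\log q))$. We also determine the rate for two forms. Semiparametric efficiency therefore has a computational price even when every conditional law can be sampled at will.

3. **Inference for Generalized Linear Models.** Fitting a possibly misspecified generalized linear model (GLM) to the pseudo-labels gives valid sandwich intervals and the same efficiency guarantees. A final adjustment makes the estimator asymptotically no worse than human-only estimation for every generator.

## 2. Literature Review

**AI-Assisted Inference.** Prediction-powered inference (Angelopoulos et al. 2023) and GAI use one incomplete pattern. Zhao and Candès (2025) and Xu et al. (2026) allow non-nested patterns and arbitrary imputers. Xu et al. identify compositions of conditional expectations as the obstacle to efficiency. They drop these terms and bound the resulting loss. We simulate the compositions and determine what any method must pay to recover their benefit.

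**Semiparametric Efficiency.** The efficiency bound, its closed form for nested patterns, and its approximation by a Neumann series are classical (Robins et al. 1994, Tsiatis 2006). Bickel et al. (1991) attain the bound when two marginals are known. Berrett (2024) attains it for general patterns by iterated kernel regression, under smoothness conditions in fixed dimension. Carone et al. (2019) propose computing efficient estimators numerically. Computational gaps are known for high-dimensional data missing not at random (Verchand et al. 2026). Our gap concerns a single mean, with data missing completely at random under a known design.

**Monte Carlo Linear Algebra.** Our algorithms combine the data augmentation chain (Tanner and Wong 1987) with random-walk inversion (Forsythe and Leibler 1950), Chebyshev acceleration (Golub and Varga 1961) and two-block backfitting (Buja et al. 1989).

The closest lower bounds concern one entry of a matrix function. Andoni et al. (2019) separate diagonally dominant systems from general positive semidefinite ones. Montanaro and Shao (2024) prove query bounds exponential in the degree of polynomial approximation. Kyng and Zhang (2017) show that systems only slightly more general than Laplacians are as hard as arbitrary ones. A statistical lower bound needs more, because the analyst receives samples from the whole population and need not solve any linear system. We borrow random vertex names from Childs et al. (2003) and the idea of information decay on trees from Evans et al. (2000).

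## 3. Problem Formulation

### 3.1 Data Collection

Respondents have i.i.d. records $W=(W_0,W_1,\dots,W_k)\sim P$. The component $W_0$ is always observed and holds covariates and any AI-generated features. The other components are human answers. All variables take finitely many values, as tokenized data do, and no upper bound below depends on how many. The target is $\theta=\mathbb E_Pf(W)$ for a known function $f$.

A *form* is a set $S\subseteq[k]$, and it reveals $W_S=(W_0,(W_i)_{i\in S})$. With probability $\rho\in(0,1/2]$, independently of $W$, a respondent is *primary* and answers everything. Otherwise the respondent is *auxiliary* and receives form $S$ with a known probability $\pi(S\mid W)$ that depends only on $W_S$. Any known missing-at-random design with complete-case probability $e(W)\ge\rho$ can be written this way: declare a complete case primary with probability $\rho/e(W)$.

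In a *fixed-form design*, $\pi$ does not depend on $W$ and uses only proper subsets of $[k]$. We then write $p_S=(1-\rho)\pi(S)$. Random labeling in Lu et al. (2026) is the case with the single form $\emptyset$.

### 3.2 The Efficiency Bound

For a law $G$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(G)$ and let $\Pi_S\phi=\mathbb E_G[\phi\mid W_S]$. Define
$$M\phi=\sum_S\pi(S\mid W)\,\Pi_S\phi,\qquad K=\rho I+(1-\rho)M .$$
Since $\langle\psi,M\phi\rangle=\sum_S\mathbb E[\pi(S\mid W)\,\Pi_S\psi\,\Pi_S\phi]$, the Markov operator $M$ is self-adjoint with spectrum in $[0,1]$. The semiparametric efficiency bound for $\theta$ at $G$ is
$$V(G,f)=\langle f-\mathbb E_Gf,\;K^{-1}(f-\mathbb E_Gf)\rangle$$
(Robins et al. 1994; Tsiatis 2006, Chapter 10). It lies between the full-data variance $\operatorname{Var}f$ and the human-only variance $\operatorname{Var}f/\rho$, which is obtained from primary respondents alone.

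### 3.3 AI Generation Mechanism

A *prompt* specifies the values of any subset of the components. A *generator* returns a random full record extending the prompt, with fresh randomness at each call. It is *exact for $G$* if it samples from $G$ conditionally on the prompt, and returns the failure symbol $\bot$ on prompts of probability zero.

If the generator were known to be exact for $P$, human data would be unnecessary. We therefore allow a discrepancy that vanishes but exceeds the sampling error.

**Definition 1 (Price of a Call Budget).** An *instance* with $n$ respondents consists of alphabets, a function $f$, a law $G$ with $V(G,f)>0$, and a law $P$ with $|P(w)-G(w)|\le n^{-1/4}G(w)$ for all $w$. Respondents follow $P$, and the generator is exact for $G$.

A *$q$-call procedure* knows the design, the alphabets and $f$. It sees the data, submits arbitrary prompts adaptively, and makes at most $nq$ calls in expectation in every instance. Its other computation is unrestricted. The price of the budget is
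$$\mathcal L(q)=\limsup_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\text{instances}}\ \frac{n\,\mathbb E(\hat\theta-\theta)^2}{V(G,f)},$$
where the infimum is over $q$-call procedures. For a family $\mathcal S$ of proper subsets of $[k]$, let $\mathcal L_{\mathcal S}(\rho,q)$ be the supremum of $\mathcal L(q)$ over fixed-form designs that use only forms in $\mathcal S$.

A price of one means full efficiency. Throughout, $q$ is a positive integer and $C$ denotes an absolute constant that may change between occurrences.

## 4. Methodology

### 4.1 The Challenges

A generator can simulate $M$. From a record $w$, draw $S\sim\pi(\cdot\mid w)$ and submit the prompt $w_S$. We call this a *regeneration step*. The difficulty is that $K^{-1}$ is a signed combination of powers of $M$, and large coefficients amplify simulation noise.

Both algorithms below produce one value $T_i$ per respondent and return $\hat\theta=n^{-1}\sum_iT_i$. For each respondent, both first draw a record $W^\circ$ from the prompt $W_0$ and set $f^\circ=f(W^\circ)$ and $\phi=f-f^\circ$.

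### 4.2 Arbitrary Designs

Let $\delta=\rho/(1-\rho)$. The function $H_j(x)=\sin((2j+1)\arcsin\sqrt x)/\sqrt x$ is a polynomial of degree $j$. Define the polynomials
$$R(x)=\frac{H_j(x)}{H_j(-\delta)},\qquad u(x)=\frac{1-R(x)}{\rho+(1-\rho)x}=\sum_{t=0}^{j-1}u_tx^t .$$

**Algorithm 1 (Polynomial Regeneration).** The inputs are positive integers $j$ and $B$.

1. Start a walk at a record $W^{(0)}$. For an auxiliary respondent, obtain it by prompting with the observed data. For a primary respondent, obtain it by one regeneration step from $W$.
2. Take $j-1$ further regeneration steps and compute $U=\sum_tu_t\phi(W^{(t)})$.
3. For an auxiliary respondent, let $\bar U$ be the average of $B$ independent walks and set $T=f^\circ+\bar U$.
4. For a primary respondent, let $\bar U$ be the average of $\lceil B/\rho\rceil$ independent walks and set $T=f^\circ+\{\phi(W)-(1-\rho)\bar U\}/\rho$.

### 4.3 Designs of Width at Most Two

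By Dilworth's (1950) theorem, a family of width at most two splits into two nested chains. For width one, take the second chain to be empty. Given a fixed-form design and a form $S$, define
$$\alpha_S=\rho+\sum_{S'\supsetneq S\text{ in the chain of }S}p_{S'},\qquad\alpha_S^+=\alpha_S+p_S,\qquad\omega_S=\rho\Big(\frac1{\alpha_S}-\frac1{\alpha_S^+}\Big).$$
Within each chain, the sum of the $\omega_S$ telescopes and is at most $1-\rho$.

Each respondent receives a coefficient $A_S$ for each form:

- $A_S=1/\alpha_S^+$ if the respondent received $S$;
- $A_S=1/\alpha_S^+-1/\alpha_S$ if the respondent is primary or received a larger form of the same chain;
- $A_S=0$ otherwise.

**Algorithm 2 (Alternating Regeneration).** The input is a real number $B>0$.

1. Start a walk from $S$ by drawing $W^{(0)}$ from the prompt $W_S$.
2. Alternate between the chains, beginning with the one that does not contain $S$. In the current chain, pick $S'$ with probability $\omega_{S'}$ and regenerate the current record from its $S'$-part. With the remaining probability, stop. Compute $U_S=\sum_t(-1)^t\phi(W^{(t)})$.
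3. For each $S$, run an independent $\mathrm{Poisson}(B|A_S|)$ number of independent walks, with total $Z_S$. Set
$$T=f^\circ+\mathbf 1\{\text{primary}\}\frac{\phi(W)}\rho+\frac1B\sum_S\operatorname{sign}(A_S)Z_S .$$

## 5. Theoretical Guarantees

### 5.1 Validity and Efficiency

For a family $\mathcal S$, let $\Lambda=\min\{|\mathcal S|,\,2\log(1/\rho)\}$. Let $\Gamma=1$ for width one and $\Gamma=1/\rho$ for width two.

**Theorem 1 (Upper Bounds).** For every generator that completes the submitted prompts, both algorithms satisfy $\mathbb E[T\mid W]=f(W)$. With the parameters below, each makes at most $q$ calls in expectation given $W$. If $W\sim G$ and the generator is exact for $G$, then the following hold.

(i) For any design and $q\ge10^4$, Algorithm 1 with $j=\lfloor\frac14\log_{10}q\rfloor$ and $B=8j^2\,267^j$ satisfies
$$\operatorname{Var}T\le\coth^2(j\sqrt\rho)\,V(G,f).$$

(ii) For a fixed-form design on a family of width at most two and $q\ge2$, Algorithm 2 with $B=(q-1)/(2\Lambda\Gamma)$ satisfies
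$$\operatorname{Var}T\le(1+48\Lambda^2\Gamma/q)\,V(G,f).$$

The proof is in Online Appendix A. We have not optimized the constants.

Efficiency also survives small errors in the generator. Algorithm 1 has bounded output and makes boundedly many calls. By coupling, changing each conditional law by at most $\eta$ in total variation changes the variance by $O(\eta)$. The constant depends only on $q$, $\rho$ and $\max|f|$.

### 5.2 Lower Bounds

**Theorem 2 (Lower Bounds).** Consider a fixed-form design.

(i) If it uses two non-nested forms with equal probabilities, then $\mathcal L(q)\ge1+1/(32\rho q+1)$.

(ii) If it uses three pairwise non-nested forms with equal probabilities, then $\mathcal L(q)\ge\coth^2\big(C\sqrt\rho\,\log(q/\rho)\big)$.

(iii) Suppose three of its forms are maximal under inclusion and each has $p_S\ge p>0$. For all large $n$, there is a set of instances with a common human-only variance $V_H=\operatorname{Var}_Gf/\rho$ and two properties. Every instance in the set has
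$$V(G,f)\le Cp^{-1}\rho\log^2(q/\rho)\,V_H .$$
Every $q$-call procedure has $n\,\mathbb E(\hat\theta-\theta)^2\ge0.95\,V_H$ in some instance of the set.

The proof is in Online Appendix B. In the hard instances, $f$ takes three values and each answer has $O(\log(nq/\rho))$ bits. The bounds remain true if the generator also reports the probability of each prompt.

### 5.3 The Trichotomy

**Theorem 3 (Price of Efficiency).** Let $\mathcal S$ be a nonempty family of proper subsets of $[k]$, and let $q\ge2$.

(i) If $\mathcal S$ has width one, then $\mathcal L_{\mathcal S}(\rho,q)\le1+48\Lambda^2/q$.

(ii) If $\mathcal S$ has width two, then
$$\frac1{32\rho q+1}\le\mathcal L_{\mathcal S}(\rho,q)-1\le\frac{48\Lambda^2}{\rho q}.$$

(iii) If $\mathcal S$ has width at least three and $q\ge\max\{10^4,1/\rho\}$, then
$$\coth^2\big(C\sqrt\rho\log q\big)\le\mathcal L_{\mathcal S}(\rho,q)\le\coth^2\big(C^{-1}\sqrt\rho\log q\big).$$

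The proof is in Online Appendix C. Since $\coth^2x\le1+\varepsilon$ exactly when $\sinh x\ge\varepsilon^{-1/2}$, these results give the table in Section 1.

The upper bound in part (iii) holds for every design. Up to the constant in the exponent, three forms are therefore already as hard as arbitrarily many forms assigned adaptively. For $q=\rho^{-a}$ with any fixed $a\ge1$, their price has order $1/(\rho\log^2(1/\rho))$ as $\rho\to0$. Ignoring the generator and all auxiliary respondents costs at most $1/\rho$.

### 5.4 Source of the Gap

An efficient estimator writes $f$ approximately as a sum of functions, one for each form. Each possible record imposes one linear equation on the values of these functions. With two forms, an equation links two unknowns, so a value can be carried along a path. With three, an equation can express one unknown through two others. Evaluation then branches at every step. Lemma 3 shows that no prompting strategy avoids the resulting exponential cost, while efficiency requires a depth of order $\rho^{-1/2}$.

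## 6. Extension to Generalized Linear Models

Let the feature matrix $\mathbf X$ be part of $W_0$, and let the label $\mathbf y$ be a vector function of $W$. As in Lu et al. (2026), the target $\boldsymbol\beta^*$ minimizes $\mathbb E[b(\mathbf X\boldsymbol\beta)-\mathbf y^\top\mathbf X\boldsymbol\beta]$, and the model may be misspecified. Assume that $b$ is smooth with positive definite Hessian, that $\mathbb E[\mathbf X^\top\mathbf X]\succ0$, and that $\boldsymbol\beta^*$ is interior.

Apply either algorithm to every coordinate of $\mathbf y$, using the same generated records. This gives pseudo-labels $\tilde{\mathbf y}_i$. Let $\hat{\boldsymbol\beta}$ solve $\sum_i\mathbf X_i^\top\{\tilde{\mathbf y}_i-\nabla b(\mathbf X_i\boldsymbol\beta)\}=0$, and let $\hat{\boldsymbol\beta}^P$ be the fit to primary respondents alone.

**Corollary 1 (Valid, Efficient and Safe Inference).** Fix $P$ and the generator.

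(i) $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\rightsquigarrow N(0,\Sigma)$, and the sandwich estimator computed from $(\mathbf X_i,\tilde{\mathbf y}_i)$ is consistent for $\Sigma$.

(ii) If the generator is exact for $P$, then in the Loewner order $\Sigma$ is at most the efficiency bound for $\boldsymbol\beta^*$ times the factor in Theorem 1.

(iii) There is a data-driven matrix $\hat A$ such that $\hat{\boldsymbol\beta}^P+\hat A(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^P)$ has asymptotic covariance no larger than that of either estimator, whatever the generator.

Part (iii) is the usual control-variate adjustment. The proof is in Online Appendix C.

## 7. Conclusion

A good generator makes the efficiency bound attainable to any accuracy for every design considered here, and a bad one does not compromise validity. The number of calls depends sharply on how the forms overlap. A researcher who arranges the forms into at most two nested chains obtains near-efficiency at polynomial cost for every population. No such guarantee is possible with three non-nested forms.

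Our lower bounds are worst-case statements about black-box access. They do not show that typical survey data are hard, and they do not cover an analyst who inspects the generator's weights. The constants inside the two bounds of Theorem 3(iii) are not matched.

# Online Appendices

## A. Proof of Theorem 1

### A.1 Unbiasedness and a Reduction

Condition on $(W,W^\circ)$. In Algorithm 1, a walk has the same law for a primary respondent as for an auxiliary respondent whose form is averaged out. The two contributions of $\bar U$ therefore cancel. In Algorithm 2, the mean of $U_S$ does not depend on the assigned form, and
$$\mathbb EA_S=\frac{p_S}{\alpha_S^+}+\alpha_S\Big(\frac1{\alpha_S^+}-\frac1{\alpha_S}\Big)=0 .$$
In both cases the mean of $T$ is $f^\circ+\phi(W)=f(W)$. Walk lengths are bounded or have geometric tails, so all moments are finite.

Now let $W\sim G$ and let the generator be exact for $G$. The operator $K$ acts separately on each value of $W_0$ and fixes functions of $W_0$. Hence $V=V(G,f)$ and $\operatorname{Var}T$ each equal $\operatorname{Var}\mathbb E[f\mid W_0]$ plus the average of their conditional versions. We may therefore take $W_0$ constant and, after a shift, $\mathbb Ef=0$.

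Then $f^\circ$ is independent of the respondent and $\mathbb E[T\mid f^\circ]=0$. Consequently
$$\mathbb E(f^\circ)^2\le V,\qquad V_\phi:=\langle\phi,K^{-1}\phi\rangle=V+(f^\circ)^2,\qquad\operatorname{Var}T=\mathbb E(T-f^\circ)^2-\mathbb E(f^\circ)^2 .\tag{1}$$
Given $f^\circ$, we split the second moment of $T-f^\circ$ into two parts. The *signal* is the second moment of its mean given the observed data. The *noise* is its expected variance given the observed data.

### A.2 Proof of Part (i)

*Signal.* The conditional mean of $T-f^\circ$ is $\Pi_Su(M)\phi$ on form $S$. For a primary respondent it is $\{\phi-(1-\rho)Mu(M)\phi\}/\rho$. The signal is thus $\langle\phi,F(M)\phi\rangle$, where
$$F(x)=(1-\rho)x\,u(x)^2+\frac{\{1-(1-\rho)x\,u(x)\}^2}{\rho}=\frac{1+xR(x)^2/\delta}{\rho+(1-\rho)x}.$$
On $[0,1]$ we have $xH_j(x)^2\le1$. Also $\sqrt\delta\,H_j(-\delta)=\sinh((2j+1)\operatorname{arsinh}\sqrt\delta)$, and $\operatorname{arsinh}\sqrt\delta=\operatorname{artanh}\sqrt\rho\ge\sqrt\rho$. Since $\sinh2x\ge2\sinh x$ for $x\ge0$, the signal is at most
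$$\Big(1+\frac1{4\sinh^2(j\sqrt\rho)}\Big)V_\phi .$$

*Noise.* Let $\|\cdot\|_1$ denote the sum of the absolute coefficients of a polynomial. The roots of $H_j$ are the positive numbers $\sin^2(i\pi/(2j+1))$ for $1\le i\le j$, so its coefficients alternate in sign. Using $H_j(-\delta)\ge2j+1$, we obtain
$$\|R\|_1=R(-1)\le\frac{(1+\sqrt2)^{2j+1}}{2(2j+1)}\le6^j .$$
Since $u(x)=\{R(-\delta)-R(x)\}/\{(1-\rho)(x+\delta)\}$ and $\delta\le1$, termwise division gives $\|u\|_1\le2j\,6^j$.

For either kind of respondent, each $W^{(t)}$ has law $G$. Hence $\mathbb E[U^2\mid f^\circ]\le\|u\|_1^2\langle\phi,\phi\rangle$. The noise is at most this quantity times $(1-\rho)/B+\rho\cdot\rho^{-2}\cdot\rho/B\le2/B$.

*Conclusion.* We have $\mathbb E\langle\phi,\phi\rangle\le2V$, so (1) gives
$$\operatorname{Var}T\le\Big(1+\frac1{2\sinh^2(j\sqrt\rho)}+\frac{16j^2\,36^j}B\Big)V .$$
The last term is $2(36/267)^j\le2e^{-2j}\le1/(2\sinh^2(j\sqrt\rho))$, which proves the variance bound. The expected number of calls is at most $1+j(2B+1)\le32j^3\,267^j\le10^{4j}\le q$.

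### A.3 Proof of Part (ii)

For chain $c\in\{1,2\}$, let $K_c=\sum p_S\Pi_S$ and $M_c=\sum\omega_S\Pi_S$, with both sums over that chain. Put $h=K^{-1}\phi$ and $g_c=(\rho I+K_c)h$.

*Signal.* List chain $c$ as $S_1\subset\dots\subset S_m$, and set $\Pi_{S_0}=0$. The projections $\Pi_{S_l}-\Pi_{S_{l-1}}$ and $I-\Pi_{S_m}$ are mutually orthogonal. On their ranges, $\rho I+K_c$ acts as multiplication by $\alpha_{S_l}^+$ and by $\rho$, respectively. Inverting and summing by parts gives
$$\rho h=g_c-M_cg_c,\qquad\Pi_{S_i}h=\frac{\Pi_{S_i}g_c}{\alpha_{S_i}^+}+\sum_{l<i}\Big(\frac1{\alpha_{S_l}^+}-\frac1{\alpha_{S_l}}\Big)\Pi_{S_l}g_c .\tag{2}$$
The first identity says that $M_cg_c=K_ch$. Since $\phi=Kh$, it follows that
$$g_1=\phi-M_2g_2,\qquad g_2=\phi-M_1g_1 .$$
The conditional means of the walks given $W^{(0)}$ solve this same system. Its solution is unique because $\|M_c\|\le1-\rho$. So a walk from a form in chain $c$ has conditional mean $g_c(W^{(0)})$.

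By (2), the conditional mean of $T-f^\circ$ on form $S$ is $\Pi_Sh$. For a primary respondent it is $(\phi-M_1g_1-M_2g_2)/\rho=h$. The signal is therefore $\langle h,Kh\rangle=V_\phi$.

*Noise.* Let $v_c=\mathbb E\operatorname{Var}(U_S\mid W^{(0)})$ for a walk that starts in chain $c$. Given that the first step occurs, $W^{(1)}$ has law $G$. The law of total variance gives
$$v_1\le\|g_2\|^2-\|M_2g_2\|^2+(1-\rho)v_2 .$$
The first two terms nearly cancel:
$$\|g_2\|^2-\|K_2h\|^2=\rho^2\|h\|^2+2\rho\langle h,K_2h\rangle\le2\rho V_\phi .$$
Together with the symmetric inequality for $v_2$, this yields $\max_cv_c\le2V_\phi$. Moreover $\|g_c\|^2\le\langle h,(\rho I+K_c)h\rangle\le V_\phi$. Thus $\mathbb E[U_S^2\mid f^\circ]\le3V_\phi$.

Since $p_S/\alpha_S^+\le\min\{1,\log(\alpha_S^+/\alpha_S)\}$, we have $\sum_S\mathbb E|A_S|=2\sum_Sp_S/\alpha_S^+\le2\Lambda$. The variance formula for a compound Poisson sum bounds the noise by $6\Lambda V_\phi/B$.

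*Conclusion.* By (1), $\operatorname{Var}T\le(1+12\Lambda/B)V\le(1+48\Lambda^2\Gamma/q)V$. A walk makes at most $\Gamma$ calls in expectation, so the total is at most $1+2\Lambda B\Gamma=q$. ∎

## B. Proof of Theorem 2

### B.1 A Tree Experiment

Let $F_1,\dots,F_r$, with $r\in\{2,3\}$, be distinct maximal forms of the design, with probabilities $p_1,\dots,p_r$.

A *base model* is a finitely supported law $\mu$, with rational probabilities, for a tuple $e=(v_1,\dots,v_r,y)$. Here $y\in\{-1,0,1\}$, and each *slot* $v_c$ consists of a visible *mark* and a hidden *state*. Given a function $h$ with $\mathbb E_\mu h=0$, let $\mu_t=(1+th)\mu$ for $|t|\le t_n:=n^{-1/4}/\|h\|_\infty$.

In the *tree experiment*, respondent $i$ has a hidden tuple $e_i\sim\mu_t$. The analyst accesses slots through *handles*, which display only the slot index and the mark.

- A primary respondent supplies $y$ and a handle for every slot.
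- A respondent with form $F_c$ supplies a handle for slot $c$. Other forms supply nothing.
- A query on a handle for $v_c$ draws a new tuple from $\mu(\cdot\mid v_c)$. It returns $y$ and new handles for the other slots.
- An empty query draws a tuple from $\mu$ and returns $y$ and $r$ new handles.

Each respondent and each empty query is the root of a separate tree. Define
$$\bar V=\min_{u_1,\dots,u_r}\Big\{\sum_c\frac{\mathbb E_\mu u_c(v_c)^2}{p_c}+\frac1\rho\,\mathbb E_\mu\Big(y-\sum_cu_c(v_c)\Big)^2\Big\}.$$

**Lemma 1 (Embedding).** For all $n$ and $Q$, there are alphabets, a function $f$, and a random family of laws $(P_t)_{|t|\le t_n}$ with $G=P_0$, such that the following hold.

(a) Every realization gives instances in which $f(W)$ under $P_t$ has the law of $y$ under $\mu_t$, and $V(G,f)\le\bar V$.

(b) Any procedure that makes at most $Q$ calls can be simulated in the tree experiment, without knowledge of $t$ and with at most one query per call. For every $t$, the simulated run is within total variation $1/Q$ of the real run, averaged over the random family.

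We may help the analyst by also revealing a specified function of each respondent's form and tuple. Let $\hat h_i=\mathbb E_0[h(e_i)\mid\text{transcript}]$, where the subscript denotes $t=0$.

**Lemma 2 (Information Bound).** Suppose $\sum_i\mathbb E_t\hat h_i^2\le(1+o(1))\,n\mathcal I$, uniformly over $|t|\le t_n$ and over strategies of bounded length with at most $2nq$ expected queries under $t$. Then every $q$-call procedure satisfies
$$n\,\mathbb E(\hat\theta-\theta)^2\ge(1-o(1))\,(\mathbb E_\mu[yh])^2/\mathcal I$$
in one of the instances of Lemma 1. In particular, $\mathcal L(q)\ge(\mathbb E_\mu[yh])^2/(\mathcal I\bar V)$.

Below we always reveal $e_i$ for primary respondents. Whenever $\hat h_i$ is a fixed function of the form and $e_i$, its second moment under $t$ is at most $1+n^{-1/4}$ times that under $t=0$.

### B.2 Two Forms

Use a single mark. Let the states $\xi_1,\xi_2\in\{\pm1\}$ be uniform and agree with probability $\gamma=1/(8q)$. Put $h=y=(\xi_1+\xi_2)/2$. Then $\mathbb E_\mu[yh]=\gamma$ and $\mathbb E_\mu[h\mid\xi_c]=\gamma\xi_c$. Taking $u_c=a\xi_c/2$ gives
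$$\bar V\le\min_a\Big\{\frac{a^2}{1-\rho}+\frac{\gamma(1-a)^2}\rho\Big\}=\frac\gamma{\rho+(1-\rho)\gamma}.$$

An auxiliary respondent has $|\hat h_i|\le\gamma$. If every $y$ displayed in that respondent's tree is zero, then flipping all its states preserves the likelihood, so $\hat h_i=0$. Each query returns $y\ne0$ with probability $\gamma$, whatever the hidden states. The expected number of auxiliary respondents with $\hat h_i\ne0$ is therefore at most $2nq\gamma$.

Lemma 2 applies with $\mathcal I=\rho\gamma+2q\gamma^3$ and gives
$$\mathcal L(q)\ge\frac{\rho+(1-\rho)\gamma}{\rho+2q\gamma^2}\ge\frac{\rho+\gamma/2}{\rho+\gamma/4}=1+\frac1{32\rho q+1}.$$
This proves part (i).

### B.3 Three Forms

Fix $j\ge1$, positive rational masses $m_0,\dots,m_j$ summing to one, and a rational $\tau\in(0,1)$. Draw a *type* $\ell$ with probability $m_\ell$, and draw a uniformly random *lead* slot. The lead slot has mark $\ell$, and the other two have mark $\ell-1$. Write $\xi$ for the state of the lead slot.

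- If $\ell\ge1$, the states are a uniform permutation of $(-1,0,1)$, and $y=0$.
- If $\ell=0$, the states are independent and uniform on $\{-1,0,1\}$. With probability $1-\tau$ we set $y=\xi$. Otherwise $y$ is an independent uniform value.

Let $\sigma^2=2/3$ and $\kappa=2\sqrt2/3<1$.

**Lemma 3 (Contraction).** Consider an auxiliary respondent whose handle has mark $j$, and suppose $N_i$ queries were made in that respondent's tree. For every transcript, the squared posterior mean of the root state at $t=0$ is at most $\sqrt2\,\kappa^j\log(3/\tau)\,N_i$.

*Information.* Let $h=h_\ell\xi$ on type $\ell$, for numbers $h_0,\dots,h_j$ chosen below. Then
$$\mathbb E_\mu[yh]=\sigma^2m_0h_0(1-\tau).\tag{3}$$
Put $m_{j+1}=0$ and $\bar m_\ell=m_\ell+2m_{\ell+1}$. A slot has mark $\ell\ge0$ with probability $\bar m_\ell/3$, and its state is uniform given the mark. In a uniform permutation of $(-1,0,1)$, the mean of one entry given another is minus one half of the latter. So a slot with mark $\ell\ge0$ and state $x$ satisfies
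$$\mathbb E_\mu[h\mid v_c]=x\,(m_\ell h_\ell-m_{\ell+1}h_{\ell+1})/\bar m_\ell .$$
For mark $j$ this equals $xh_j$. For mark $-1$ the conditional mean is zero.

Reveal the root state of every auxiliary respondent whose mark is below $j$. Apply Lemma 3 to those with mark $j$, using $\sum_i\mathbb E_tN_i\le2nq$. Then Lemma 2 applies with
$$\mathcal I=\sigma^2\rho\sum_{\ell=0}^jm_\ell h_\ell^2+\frac{\sigma^2(1-\rho)}3\sum_{\ell=0}^{j-1}\frac{(m_\ell h_\ell-m_{\ell+1}h_{\ell+1})^2}{\bar m_\ell}+3q\kappa^j\log(3/\tau)\,h_j^2 .\tag{4}$$

*Efficiency bound.* Take $a_0,\dots,a_j\in[0,1]$. Let $u_c$ equal $a_\ell$ times the state on mark $\ell\ge0$, and zero on mark $-1$. On type $\ell\ge1$ the states sum to zero, so $\sum_cu_c=(a_\ell-a_{\ell-1})\xi$. On type $0$ we have $\mathbb E(y-a_0\xi)^2=\sigma^2\{(1-a_0)^2+2\tau a_0\}$. With the convention $a_{-1}=1$,
$$\bar V\le\sigma^2\sum_c\frac1{3p_c}\sum_{\ell=0}^j\bar m_\ell a_\ell^2+\frac{\sigma^2}\rho\Big\{\sum_{\ell=0}^jm_\ell(a_\ell-a_{\ell-1})^2+2\tau m_0\Big\}.\tag{5}$$

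**Proof of part (iii).** Choose
$$m_0=\frac1{100j^2},\qquad m_\ell=\frac{1-m_0}j\ \ (\ell\ge1),\qquad h_\ell=\frac1{m_\ell},\qquad a_\ell=1,\qquad\tau=\frac1{\lceil100/\rho\rceil}.$$
The middle term of (4) vanishes, and the first is at most $101.1\,\sigma^2\rho j^2$. For $j=\lceil C\log(q/\rho)\rceil$ with $C$ large enough, we get $\mathcal I\le102\,\sigma^2\rho j^2$.

Here $V_H=\sigma^2/(100\rho j^2)$. By (3),
$$(\mathbb E_\mu[yh])^2/\mathcal I\ge(100/102)(0.995)^2\,V_H>0.97\,V_H .$$
Since $\sum_\ell\bar m_\ell\le3$, inequality (5) gives $\bar V\le4\sigma^2/p=400\,p^{-1}\rho j^2V_H$. Lemmas 1 and 2 complete the proof.

**Proof of part (ii).** Now $p_c=(1-\rho)/3$. Take $m_\ell=m=1/(j+1)$ and $\tau=1000^{-(j+1)}$. Define $s$, $\eta>0$ and $\Theta$ by
$$s=\frac{9\rho}{1-\rho}=4\sinh^2(\eta/2),\qquad\Theta=(j+1)\eta .$$
Then $9\rho\le s\le18\rho$ and $\eta\le\sqrt s\le3$.

For $-1\le\ell\le j+1$, let $h_\ell=\cosh((j+\tfrac12-\ell)\eta)$. Put $a_\ell=h_\ell/h_{-1}$ and $\Delta=h_{-1}-h_0=\sqrt s\sinh\Theta$. This sequence satisfies $h_{\ell-1}-2h_\ell+h_{\ell+1}=sh_\ell$ and $h_{j+1}=h_j$. Summation by parts gives
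$$s\sum_{\ell=0}^jh_\ell^2+\sum_{\ell=0}^{j-1}(h_\ell-h_{\ell+1})^2=h_0\Delta .$$
We have $\bar m_\ell=3m$ for $\ell<j$ and $\bar m_j\le3m$. Substituting in (4) and (5) yields
$$\mathcal I=\frac{\sigma^2m\rho h_0\Delta}s(1+\varepsilon_1),\qquad\bar V\le\frac{\sigma^2m\Delta}{\rho h_{-1}}(1+\varepsilon_2),$$
where
$$\varepsilon_1=\frac{3q\kappa^j\log(3/\tau)\,h_j^2\,s}{\sigma^2m\rho h_0\Delta},\qquad\varepsilon_2=\frac{2\tau h_{-1}}\Delta .$$
Since $h_0h_{-1}=\cosh^2\Theta+s/4$, Lemma 2 and (3) give
$$\mathcal L(q)\ge\coth^2\Theta\cdot\Big(1+\frac s{4\cosh^2\Theta}\Big)\frac{(1-\tau)^2}{(1+\varepsilon_1)(1+\varepsilon_2)} .\tag{6}$$

It remains to bound the errors. Both $h_0$ and $h_{-1}$ are within a factor $e^{3/2}$ of $\cosh\Theta$. Also $h_j=\cosh(\eta/2)\le2$, and
$$\Delta\ge\sqrt s\tanh(\eta/2)\cosh\Theta\ge(s/4)\cosh\Theta,\qquad\tau\cosh^2\Theta\le(e^6/1000)^{j+1}\le\kappa^j .$$
Therefore
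$$2\tau+\varepsilon_1+\varepsilon_2\le\frac{Cq(j+1)^2\kappa^j}{\rho\cosh^2\Theta}.$$
Let $x=s/(4\cosh^2\Theta)$, so that $2\rho/\cosh^2\Theta\le x\le9/4$. Take $j=\lceil C'\log(q/\rho)\rceil$ for a large absolute constant $C'$. The last display is then at most $x/4$, and the factor multiplying $\coth^2\Theta$ in (6) is at least $(1+x)(1-x/4)\ge1$. Finally, $\Theta\le(j+1)\sqrt{18\rho}\le C\sqrt\rho\log(q/\rho)$. ∎

### B.4 Proof of Lemma 1

*Construction.* Choose a list $e^{(1)},\dots,e^{(D)}$ in which each tuple $e$ occurs $D\mu(e)$ times. Draw independent uniform offsets $o_{d,c}\in\mathbb F_2^\lambda$ for $d\le D$ and $c\le r$.

A *node* is a triple $(c,v,a)$ consisting of a slot index, a slot value and a *tag* $a\in\mathbb F_2^\lambda$. Name the nodes by a uniformly random injection into $\mathbb Z_N$. The offsets and the names are the randomness of the family.

To sample from $P_t$, draw $d$ with probability $(1+th(e^{(d)}))/D$ and draw $x$ uniformly from $\mathbb F_2^\lambda$. The *lifted record* consists of $y(e^{(d)})$ and the names of the $r$ nodes $(c,\,v_c(e^{(d)}),\,x+o_{d,c})$.

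We encode it by additive secret sharing. Split the $c$-th name into uniformly random summands modulo $N$, one for each item of $F_c$. Split $y$ into $k$ uniformly random summands modulo $3$, one for each item. Answer $W_i$ lists the shares given to item $i$, and $W_0$ is constant. The function $f$ reconstructs $y$.

A proper subset of the shares of a secret is uniform noise. By maximality, form $F_c$ reveals only the $c$-th name, and every other form reveals nothing. In the same way, a prompt amounts to specifying some of the names, together with $y$ if the prompt is complete. Given a lifted record consistent with a prompt, the simulator can fill in the remaining shares itself.

*Part (a).* A full record determines its tuple $e$, and $P_t/G=1+th(e)$. This gives the neighborhood condition and the law of $f$. For any $u_1,\dots,u_r$, the statistic
$$T=\sum_c\mathbf 1\{\text{form }F_c\}\frac{u_c(v_c)}{p_c}+\mathbf 1\{\text{primary}\}\frac{y-\sum_cu_c(v_c)}\rho$$
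is a function of the observed data $O$ and satisfies $\mathbb E[T\mid W]=f(W)$. Let $g=K^{-1}(f-\mathbb E_Gf)$. Then $\mathbb E[g\mid O]$ has second moment $V=V(G,f)$, and $\mathbb E[T\,\mathbb E[g\mid O]]=V$. By Cauchy–Schwarz, $V\le\mathbb ET^2$. Minimizing over the $u_c$ gives $V\le\bar V$.

*Part (b): the simulator.* Give each new handle a uniformly random name that has not yet been displayed or submitted. Answer prompts as follows.

- If the prompt has no name, make an empty query.
- If it has exactly one name, belonging to a handle of the correct slot, query that handle.
- If it has several names and is consistent with a lifted record already displayed, return that record.
- Otherwise return $\bot$.

*Part (b): the coupling.* Extend the tree experiment with hidden variables. For each drawn tuple $e$, pick a uniform index $d$ with $e^{(d)}=e$. Draw the offsets independently, and draw a uniform $x$ for each root tuple. For a query on a handle with slot $c$ and tag $a$, set $x=a+o_{d,c}$. Give the new handles the tags $x+o_{d,c'}$.

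This reproduces the real generator on prompts with at most one name. Indeed, under $G$ and given a node $(c,v,a)$, the index is uniform among those with $v_c(e^{(d)})=v$, and $x$ is then determined. Sampling the names as they are needed, we can make the two runs agree until one of the following events occurs.

1. Some index is drawn twice.
2. Two handles have the same slot and tag. Or two handles in slots $c\ne c'$ have tags differing by $o_{d,c}+o_{d,c'}$ for some $d$, without both belonging to a drawn tuple of index $d$.
3. The procedure submits the name of a node that has not been displayed.

Outside these events, two displayed names lie in a common lifted record only if they were displayed together, and that record is unique. So prompts with several names are also answered correctly.

Event 1 has probability at most $(n+Q)^2/(D\min_e\mu(e))$, with the minimum taken over the support.

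In the extended tree experiment, the transcript and the indices are independent of the offsets and of the root values $x$. Handles in different trees have a uniform tag difference. For handles in the same tree, the difference is a sum of terms $o_{d,c}+o_{d,c'}$ along the path joining them. Outside event 1, the indices on this path are distinct. Each equation in event 2 is then a nontrivial linear relation among independent uniform vectors, and has probability $2^{-\lambda}$. Event 2 thus adds at most $9(n+Q)^2D\,2^{-\lambda}$.

Event 3 adds at most $3Q\cdot\#\{\text{nodes}\}/(N-6(n+Q))$. Choosing $D$, then $\lambda$, then $N$ large enough makes the total at most $1/Q$. ∎

The two remarks after Theorem 2 follow from this proof. In our base models, $D$, $2^\lambda$ and $N$ can be polynomial in $nq/\rho$. States are uniform given marks, so the probability of a single name depends only on its mark. Outside the three events, a prompt with several names has probability zero or $1/(D2^\lambda)$, up to a known factor from the shares. The simulator can therefore report prompt probabilities as well.

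### B.5 Proof of Lemma 2

Stop the procedure after $Q=n^3q$ calls and clip its output to $[-1,1]$. By Markov's inequality, this increases its risk by at most $4n^{-2}$. Lemma 1 turns it into a tree strategy whose risk exceeds the average real risk by at most a further $4/Q$. Under every $t$, this strategy makes at most $nq+1\le2nq$ queries in expectation.

Include the strategy's random seed in the transcript. Its choices depend only on the past transcript, so the likelihood of the hidden variables factorizes across trees. At $t=0$, the tuples $e_i$ are therefore independent given the transcript. Queries do not depend on $t$. The likelihood ratio of the transcript is thus
$$\mathbb E_0\Big[\prod_i(1+th(e_i))\ \Big|\ \text{transcript}\Big]=\prod_i(1+t\hat h_i).$$
Taking the expected negative second derivative of its logarithm, the Fisher information is
$$\mathcal I_n(t)=\sum_i\mathbb E_t\frac{\hat h_i^2}{(1+t\hat h_i)^2}\le(1+o(1))\,n\mathcal I .$$

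The target is affine in $t$ with slope $\mathbb E_\mu[yh]$. Give $t$ the prior density $t_n^{-1}\cos^2(\pi t/(2t_n))$ on $[-t_n,t_n]$. The van Trees inequality (Gill and Levit 1995) states that the Bayes risk of any estimator is at least
$$\frac{(\mathbb E_\mu[yh])^2}{\sup_t\mathcal I_n(t)+\pi^2/t_n^2}.$$
Here $\pi^2/t_n^2=O(\sqrt n)$. Some value of $t$ and some realization of the family have risk at least the average, which proves the lemma. ∎

### B.6 Proof of Lemma 3

For a handle, let $\nu\in(0,\infty)^3$ be the likelihood of everything displayed below it, as a function of its state. Scalar factors do not matter. In particular, we may drop the factors from the marks and from the analyst's adaptive choices.

Sort the entries as $\nu_{(1)}\ge\nu_{(2)}\ge\nu_{(3)}$, and define
$$\|\nu\|_*=\sqrt2\log\frac{\nu_{(1)}}{\nu_{(2)}}+\log\frac{\nu_{(2)}}{\nu_{(3)}},\qquad\operatorname{osc}\nu=\log\frac{\nu_{(1)}}{\nu_{(3)}} .$$
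Then $\operatorname{osc}\nu\le\|\nu\|_*\le\sqrt2\operatorname{osc}\nu$. In terms of $x=\log\nu$,
$$\|\nu\|_*=(2\sqrt2-1)\max_ax_a-(2-\sqrt2)\min_ax_a+(1-\sqrt2)\sum_ax_a .$$
Hence $\|\cdot\|_*$ is subadditive under entrywise products. The likelihood at a handle is the product of one factor for each query made on it.

*Type $0$.* The other two states are independent of the lead state and of $y$. The factor therefore has $\|\cdot\|_*\le\sqrt2\log(3/\tau)$, whatever lies below it.

*Type $\ell\ge1$.* Suppose the two new handles have likelihoods $\nu_1$ and $\nu_2$, with $\|\nu_1\|_*\ge\|\nu_2\|_*$. The factor is
$$\nu(a)=\nu_1(b)\nu_2(c)+\nu_1(c)\nu_2(b),\qquad\{a,b,c\}=\{-1,0,1\}.$$
We bound it in two ways. First, $\nu(a)/\nu(b)\le\max_i\nu_i(b)/\nu_i(a)$. So $\operatorname{osc}\nu\le\max_i\operatorname{osc}\nu_i$, which gives
$$\|\nu\|_*\le\sqrt2\,\|\nu_1\|_* .\tag{7}$$

Second, let $\nu'(a)=\nu_1(b)+\nu_1(c)$. If $\nu_1$ has sorted entries $z_1\ge z_2\ge z_3$, then $\nu'$ has sorted entries $z_1+z_2\ge z_1+z_3\ge z_2+z_3$. The function $t\mapsto\log(z_1+e^t)$ has slope at most $1/2$ when $e^t\le z_1$. Hence
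$$\log\frac{z_1+z_2}{z_1+z_3}\le\frac12\log\frac{z_2}{z_3},\qquad\log\frac{z_1+z_3}{z_2+z_3}\le\log\frac{z_1}{z_2},$$
and so $\|\nu'\|_*\le\|\nu_1\|_*/\sqrt2$. Each ratio $\nu(a)/\nu'(a)$ lies between the smallest and largest entries of $\nu_2$. By subadditivity,
$$\|\nu\|_*\le\|\nu_1\|_*/\sqrt2+\sqrt2\,\|\nu_2\|_* .\tag{8}$$
Adding one third of (7) to two thirds of (8) gives
$$\|\nu\|_*\le\kappa\,(\|\nu_1\|_*+\|\nu_2\|_*).$$

*Conclusion.* Marks within a tuple differ by at most one. Every path from a root of mark $j$ to a tuple of type $0$ therefore passes through at least $j$ tuples of positive type. The tree contains at most $N_i$ queried tuples of type $0$. By induction up the tree,
$$\|\nu_{\rm root}\|_*\le\sqrt2\,\kappa^j\log(3/\tau)\,N_i .$$
The prior of the root state is uniform, so its posterior mean has absolute value at most $\min\{1,\operatorname{osc}\nu_{\rm root}\}$. The square of this mean is at most $\|\nu_{\rm root}\|_*$. ∎

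## C. Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3

In any instance, $P$ is absolutely continuous with respect to $G$, so the algorithms submit only prompts of positive probability. The $T_i$ are i.i.d. and unbiased. Hence
$$n\,\mathbb E_P(\hat\theta-\theta)^2\le\mathbb E_P(T-\mathbb E_Gf)^2\le(1+n^{-1/4})\operatorname{Var}_GT .$$
Theorem 1 gives the upper bounds, using $j\ge\frac18\log_{10}q$ in part (iii).

For the lower bounds, put equal probability on two or three pairwise non-nested members of $\mathcal S$ and apply Theorem 2. In part (iii), $\log(q/\rho)\le2\log q$. ∎

### C.2 Proof of Corollary 1

Let $\mathbf J=\mathbb E[\mathbf X^\top\nabla^2b(\mathbf X\boldsymbol\beta^*)\mathbf X]\succ0$. The pairs $(\mathbf X_i,\tilde{\mathbf y}_i)$ are i.i.d. with all moments finite, and $\mathbb E[\tilde{\mathbf y}\mid W]=\mathbf y$. Because $\mathbf X$ takes finitely many values, the estimating equation depends smoothly on finitely many sample averages. The implicit function theorem and the delta method give part (i), with influence function
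$$\psi=\mathbf J^{-1}\mathbf X^\top\{\tilde{\mathbf y}-\nabla b(\mathbf X\boldsymbol\beta^*)\}.$$

Both algorithms return a linear combination of values of $f$. The weights sum to one, and all the records involved share $W_0$. For any vector $a$, the variable $a^\top\psi$ is therefore the output $T$ for
$$f_a=a^\top\mathbf J^{-1}\mathbf X^\top\{\mathbf y-\nabla b(\mathbf X\boldsymbol\beta^*)\}.$$
This is the full-data influence function of $a^\top\boldsymbol\beta^*$, so the efficiency bound for that parameter is $V(P,f_a)$. Theorem 1 gives part (ii).

For part (iii), let $\psi^P$ be the influence function of $\hat{\boldsymbol\beta}^P$. Put $\Omega=\operatorname{Var}(\psi-\psi^P)$, $\Xi=\operatorname{Cov}(\psi^P,\psi-\psi^P)$ and $A=-\Xi\Omega^+$, where $\Omega^+$ is the pseudoinverse. The plug-in estimates $\hat\Omega\succeq0$ and $\hat\Xi$ have errors $O_P(n^{-1/2})$. Define $\hat A=-\hat\Xi(\hat\Omega+n^{-1/4}I)^{-1}$.

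Since $\Xi=-A\Omega$ and $A=A\Omega^+\Omega$, we have $\hat A=A+O_P(n^{-1/4})$. The adjusted estimator thus has influence function $\psi^P+A(\psi-\psi^P)$. This is a least-squares residual, so its covariance is no larger than the covariance obtained with $A=0$ or with $A=I$. ∎
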